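# Counting and Learning Diverse Top-k Sets with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diverse top-$k$ query selects $k$ of $n$ tuples to maximize a linear utility on $d$ scoring attributes, subject to quotas on $c$ groups. Recent work learns this set by asking a user to compare pairs of tuples. When groups overlap, such questions can fail, because the best set can change while the ranking of the tuples stays the same. We ask how many diverse top-$k$ sets overlap can create, and whether it multiplies the number of questions or only adds to it. Earlier bounds on the number of sets have an exponent that grows with $c$.

We show that the exponent need not depend on $c$. For $d=2$ and fixed $c$, there are $O(nk)$ sets. In this case, if the user can compare two bundles of tuples whose size is bounded in terms of $c$, then $\log_2(nk)+\gamma(c)$ questions suffice for some function $\gamma$. For any fixed $c$, $d$ and $\varepsilon>0$, there are $O((nk)^{d-1}k^{\varepsilon}\log^{2d}n)$ sets. The factor $n^{d-1}$ is necessary, and so is an additive term $\gamma(c)=\Omega(c)$.

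## 1 INTRODUCTION

The paper *Interactive Learning for Diverse Top-k Set* [1] introduces problem IDT. A user has an unknown linear utility function, and the system must find her best $k$ tuples under lower and upper quotas on groups. For two scoring attributes, its algorithm *TDIA* lists the $O(n^2)$ possible answers and runs a binary search over them. Both steps rest on Lemma 4.1 of [1], by which the answer is constant wherever the ranking of the tuples is constant.

That lemma holds for disjoint groups. The model also permits several sensitive attributes, however, and then groups overlap. Suppose that Alice wants two cars from Table 1, with one of each brand and one of each body style.

**Table 1: Four cars (larger scores are better)**

| Car | Economy | Power | Brand | Body |
|---|---|---|---|---|
| $p_1$ | 0.9 | 0.9 | Tesla | Sedan |
| $p_2$ | 0.8 | 0.4 | Tesla | SUV |
| $p_3$ | 0.7 | 0.3 | Ford | Sedan |
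| $p_4$ | 0.2 | 0.2 | Ford | SUV |

Every user ranks the cars in the order $p_1,p_2,p_3,p_4$, so comparing two cars reveals nothing. Yet the two feasible sets $\{p_1,p_4\}$ and $\{p_2,p_3\}$ have totals $(1.1,1.1)$ and $(1.5,0.7)$, and either may be Alice's favorite. She has to compare *bundles*.

With $c$ groups, the answer can change through an exchange of many tuples at once, and the number of potential exchanges is a large power of $n$. If the number of answers were also $n^{\Omega(c)}$, then $\Omega(c\log n)$ questions would be needed, whatever their form. This leads to our question: **does overlap multiply the number of questions, or only add to it?**

**Contributions.** Let $N$ be the number of possible answers on a given input.

- For $d=2$ and fixed $c$, we prove $N=O(nk)$ for arbitrary overlapping groups (Theorem 4.3).
- For $d=2$, we find the answer with $\lceil\log_2N\rceil\le\log_2(nk)+\gamma(c)$ comparisons of bundles of real tuples, whose size is bounded in terms of $c$. On every input, this worst-case number of questions is optimal among deterministic strategies with two-way questions (Theorem 4.5).
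- For fixed $c$, $d$ and $\varepsilon>0$, we prove $N=O((nk)^{d-1}k^\varepsilon\log^{2d}n)$ (Theorem 5.4). Hence the cost of overlap is additive in every dimension if artificial tuples may be shown and ties reported (Corollary 5.5).
- We show that bundles, the factor $n^{d-1}$ and an additive term $\Omega(c)$ are all unavoidable (Theorem 3.1).

Section 2 reviews earlier work, and Section 3 defines the problem. Sections 4 and 5 treat the special case $d=2$ and the general case. Section 6 concludes.

## 2 RELATED WORK

**Interaction and Diversity.** Nanongkai et al. [18] learn a linear utility by showing artificial tuples, whereas [1] shows real tuples and adds quotas. Cohen-Addad et al. [7] optimize arbitrary weights over any set system with $\tilde O(n^2)$ comparisons of entire feasible sets. Cai [3] studies the converse task of finding a utility whose unconstrained top-$k$ set meets the quotas.

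**Parametric Optimization.** For disjoint groups, the feasible sets are the bases of a matroid. Dey's theorem [9] then gives $N=O(nk^{1/3})$ for $d=2$, which is stronger than our bound in that case. Overlapping groups do not define a matroid.

The general bounds known to us count the cells of an arrangement with one hyperplane per edge direction [19]. With Graver bases [8], this gives $N=O(n^{\Delta(d-1)})$, where $\Delta=c^{O(c)}$ bounds the size of an exchange. Michini and Wang [17] recently obtained $O(n^{(s+1)(d-1)})$ for linear programs over a cube cut by $s$ halfspaces, which covers the fractional version of our problem. These exponents grow at least linearly with the number of constraints.

For real coefficients this growth is necessary. Rörig, Witte and Ziegler [20] construct zonotope sections showing that a cube cut by $s$ equations can have a planar projection with $\Omega(n^{s+1})$ vertices. Our results show that a fixed number of quotas cannot behave in this way, even with integrality imposed.

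**Borrowed Tools.** We use bounds on Graver bases and proximity [10, 11], and a simple form of Frank–Tardos rounding [13]. Our potential resembles the slope-rank potential for parametric spanning trees [14]. Section 5 uses hierarchical subdivision [5] and random sampling [6]. The new step is to attach to each optimal set one of boundedly many linear maps, which measures its distance to other optimal sets up to an error caused by changes in the rankings.

## 3 PROBLEM DEFINITION

### 3.1 Problem IDT with Bundles

**Data.** The dataset $\mathcal D$ has $n\ge2$ tuples in $(0,1]^d$, where $d\ge2$. The user's utility vector $u$ lies in $\mathcal U=\{u\ge0:\sum_iu[i]=1\}$. The utility of a set $S$ is $u\cdot\sum_{p\in S}p$.

**Diversity Model.** The groups $G_1,\dots,G_c$ are arbitrary subsets of $\mathcal D$, where $c\ge1$, with integer quotas $l_j\le b_j$. A set $S$ is *feasible* if $|S|=k$ and $l_j\le|S\cap G_j|\le b_j$ for all $j$. We assume that a feasible set exists. A *diverse top-$k$ set* for $u$ is a feasible set of maximum utility.

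Two tuples have the same *type* if they belong to the same groups. Let $T\le2^c$ be the number of types present. The *profile* $x(S)\in\mathbb Z^T$ counts the tuples of each type in $S$.

**Answers.** Sets with the same total $\sum_{p\in S}p$ are equally good for every user. We therefore let $N$ be the number of totals of feasible sets that are the unique best total for some $u\in\mathcal U$. For each such total, we fix one such $u$ and call it a *witness*.

**Questions.** A question shows two disjoint bundles $A,B\subseteq\mathcal D$ of equal size. The user picks the one with the higher utility, or either one in case of a tie. She makes no mistakes.

No set is optimal for two witnesses. So every deterministic strategy with two-way questions needs $\lceil\log_2N\rceil$ rounds in the worst case. Appendix A proves three further lower bounds.

**Theorem 3.1.**

*(a) For each $s\ge2$, there is an input with $d=2$ and two sensitive attributes of $s$ values each on which no number of questions with bundles smaller than $s$ suffices.*

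*(b) For $d-1\le k\le n-d+1$, there is an input with $d$ disjoint groups and $N\ge\lfloor(n-k)/(d-1)\rfloor^{d-1}$.*

*(c) Let $\alpha>0$ be a constant. If $\log_2N\le\alpha\log_2n+\gamma(c)$ on all inputs with $d=2$, then $\gamma(c)=\Omega(c)$.*

### 3.2 Problem Characteristics

The feasible sets are the integer solutions of

$$\sum_p y_p=k,\qquad \sum_{p\in G_j}y_p-\sigma_j=l_j,\qquad 0\le y_p\le1,\qquad 0\le\sigma_j\le b_j-l_j. \tag{1}$$

The matrix of these equations has $c+1$ rows and entries in $\{0,\pm1\}$. Put $\Delta=(2c+3)^{c+1}$. We use two published facts about such a matrix.

- **(F1)** Every integer vector in its kernel is a sum of integer kernel vectors of $\ell_1$-norm at most $\Delta$ that lie in a common closed orthant [10].
- **(F2)** For any linear objective and any optimal vertex of the linear program (1), some optimal integer solution is within $\ell_1$-distance $(c+1)\Delta$ of that vertex [11, Theorem 7]. The proof there does not use integrality of the objective.

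**Lemma 3.2.** *Let $S,S'$ be feasible. Then $S\triangle S'$ can be partitioned into exchanges $(A,B)$, with $A\subseteq S'\setminus S$, $B\subseteq S\setminus S'$ and $1\le|A|=|B|\le\Delta/2$, such that no two exchanges move the count of a group in opposite directions. In particular, applying one exchange to $S$, or undoing one in $S'$, gives a feasible set.*

*If every group is a value class of one of two sensitive attributes, and one of these attributes has $s$ values, we can take $|A|\le s$.*

**Proof.** Apply (F1) to the difference of the two solutions of (1). After any subcollection of the exchanges, each group count lies between its values in $S$ and $S'$.

For the last claim, view each tuple as an arc from its value in the $s$-valued attribute to its value in the other. Join a source to the former values and a sink to the latter. Then $S$ and $S'$ are flows of value $k$, and their difference splits into simple cycles that agree with it in sign. Each cycle uses at most $2s$ tuple arcs, half of them in each direction. □

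The *gain* of an exchange at $u$ is the utility of $A$ minus that of $B$. Its *pattern* is $g=x(A)-x(B)$, which lies in the finite set

$$\Lambda=\{g\in\mathbb Z^T:\|g\|_1\le\Delta\}.$$

If $S'$ is optimal at $u$, every exchange from $S$ to $S'$ has nonnegative gain at $u$.

Let $z\in\mathbb R^T$ assign a *price* to each type. A tuple $p$ of type $t$ is *misplaced* for $(S,u,z)$ if $p\notin S$ and $u\cdot p>z_t$, or if $p\in S$ and $u\cdot p<z_t$.

**Lemma 3.3.** *If an exchange from $S$ has pattern $g$ and contains no tuple misplaced for $(S,u,z)$, its gain at $u$ is at most $z\cdot g$.*

**Proof.** Each added tuple is worth at most its price, and each removed tuple is worth at least its price. □

**General Position.** To bound $N$ from above, we fix the witnesses and perturb the tuples slightly. The witnesses still have distinct optimal sets, and almost every perturbation has two further properties.

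- **(P1)** At a witness, distinct subsets of $\mathcal D$ have distinct utilities.
- **(P2)** The $nd$ coordinates are algebraically independent over $\mathbb Q$.

By (P2), the vectors $\sum_Ap-\sum_Bp$ of any $d$ disjoint exchanges are linearly independent. Hence, at any $u\in\mathcal U$, at most $d-1$ exchanges of a decomposition have zero gain.

## 4 SPECIAL CASE: TWO SCORING ATTRIBUTES

Write $u=(\lambda,1-\lambda)$, so that each utility is a line in $\lambda$. We retain the two phases of *TDIA*, exploration and interaction.

**Exploration.** We list optimal sets $C_1,\dots,C_N$, one for each piece of the upper envelope over $[0,1]$. The Eisner–Severance method [12] does this by solving $O(N)$ integer programs of the form (1). The difficulty is to bound $N$.

Assume general position. Let $\lambda_1<\dots<\lambda_N$ be the witnesses, with optimal sets $S_a$ and profiles $x_a$. Rank the tuples within each type, best first. Then $S_a$ consists of the top $x_a[t]$ tuples of each type $t$ at $\lambda_a$.

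Call a crossing of two lines of one type *shallow* if it swaps ranks $i$ and $i+1$ for some $i\le2k$. A line that has been overtaken $2k$ times stays below rank $2k$ from then on. So there are at most $2kn$ shallow crossings (compare [2]). Let $h_a$ be the number of them before $\lambda_a$. Put

$$\Phi=(\Delta+1)^T,\qquad L=1+\Phi\Delta,\qquad E=(c+1)\Delta+2T.$$

**Lemma 4.1.** *For each $\beta\in\mathbb R^T$, there is $\varphi\in\mathbb Z^T$ with $\|\varphi\|_\infty\le\Phi$ such that $\varphi\cdot g\ge1$ for every $g\in\Lambda$ with $\beta\cdot g>0$.*

**Proof.** If there is no such $g$, take $\varphi=0$. Otherwise the required inequalities define a polyhedron, which contains a large multiple of $\beta$. A minimal face of it is the solution set of some linearly independent equations $\varphi\cdot g=1$. Solve these on a nonsingular square submatrix, set the other coordinates to zero, and multiply by the absolute value of the determinant. Cramer's rule and Hadamard's inequality give integer entries of absolute value at most $\Phi$. □

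The next lemma says that, as seen from any one answer, all later answers advance in a single integer direction, up to an error paid for by crossings.

**Lemma 4.2.** *For each $a$, there is $\varphi_a\in\mathbb Z^T$ with $\|\varphi_a\|_\infty\le\Phi$ and the following property. Let $a'>a$, let $h=h_{a'}-h_a$, and let $m$ be the number of exchanges in a decomposition from $S_a$ to $S_{a'}$. Then*

$$\varphi_a\cdot(x_{a'}-x_a)\ge m-L(E+h).$$

**Proof.** *Prices.* Let $(y,\sigma)$ be an optimal vertex of the linear program (1) at $\lambda_a$. Let $\pi_0,\dots,\pi_c$ be optimal dual multipliers of its equations. Define $z_t=\pi_0+\sum_j\pi_j$, summing over the groups that contain type $t$. Complementary slackness gives the following.

- A tuple above its price has $y_p=1$, and a tuple below its price has $y_p=0$.
- The slack $\sigma_j$ is at its upper bound if $\pi_j>0$, and at its lower bound if $\pi_j<0$.

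*Price lines.* Let $i\le k$ be the number of tuples of type $t$ strictly above $z_t$ at $\lambda_a$. Call the tuples of ranks $i$ and $i+1$ *anchors*, if they exist. If both exist, let $\ell_t$ be the convex combination of their lines with $\ell_t(\lambda_a)=z_t$. If only one exists, let $\ell_t$ be its vertical translate with that value. A non-anchor of type $t$ stays on its side of $\ell_t$ as long as it crosses no anchor of that type.

Let $\beta_t$ be the slope of $\ell_t$, and obtain $\varphi_a$ from $\beta$ by Lemma 4.1. This choice does not depend on $a'$.

*Irregular exchanges.* Now fix $a'$. Call an exchange with pattern $g$ *irregular* if

1. $z\cdot g>0$, or it contains a tuple misplaced for $S_a$ and $z$ at $\lambda_a$; or
2. it contains an anchor; or
3. it contains a tuple that crosses an anchor of its own type between $\lambda_a$ and $\lambda_{a'}$.

Each misplaced tuple contributes $1$ to the $\ell_1$-distance between $(y,\sigma)$ and the solution of (1) given by $S_a$. Next, $z\cdot g$ is the sum over $j$ of $\pi_j$ times the change in the count of $G_j$. If it is positive, the exchange moves some slack with $\pi_j\ne0$ toward the bound at which $\sigma_j$ sits. No exchange moves that slack back, and $S_{a'}$ is feasible. So the number of such exchanges for group $j$ is at most the contribution of slack $j$ to the same distance. Since $S_a$ is the unique integer optimum, (F2) bounds the first kind by $(c+1)\Delta$.

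There are at most $2T$ exchanges of the second kind.

There are at most $h$ of the third kind. Indeed, if every anchor keeps a rank of at most $2k$, all its crossings are shallow. Otherwise some anchor sinks from rank at most $k+1$ to rank $2k+1$, and then $h\ge k\ge m$.

Thus at most $E+h$ exchanges are irregular.

*Regular exchanges.* A regular exchange has positive gain at $\lambda_{a'}$ by (P1). It contains no tuple that is misplaced there for $S_a$ and the prices $\ell_t(\lambda_{a'})$. Lemma 3.3 gives

$$0<\sum_tg_t\,\ell_t(\lambda_{a'})=z\cdot g+(\lambda_{a'}-\lambda_a)\,\beta\cdot g\le(\lambda_{a'}-\lambda_a)\,\beta\cdot g.$$

Hence $\varphi_a\cdot g\ge1$. An irregular exchange has $\varphi_a\cdot g\ge-\Phi\Delta=1-L$. Summing over all $m$ exchanges proves the lemma. □

**Theorem 4.3.** *For $d=2$, we have $N\le\Delta^{O(T^2)}\,nk$.*

**Proof.** Give witness $a$ the label

$$\bigl(\varphi_a,\ \varphi_a\cdot x_a+(L+1)h_a\bigr).$$

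Since $|\varphi_a\cdot x_a|\le\Phi k$ and $0\le h_a\le2kn$, the number of labels is at most

$$(2\Phi+1)^T\bigl(2\Phi k+2(L+1)kn+1\bigr).$$

Let $a$ be the first witness with some label, and let $a'$ be another. By Lemma 4.2,

$$0=\varphi_a\cdot(x_{a'}-x_a)+(L+1)h\ge m+h-LE.$$

So $h\le LE$ and $\|x_{a'}-x_a\|_1\le\Delta LE$.

The pair $(h_{a'},x_{a'})$ determines $S_{a'}$, because the ordered list of the top $2k$ tuples of a type changes only at shallow crossings. Hence at most $(LE+1)(2\Delta LE+1)^T$ witnesses share a label. Multiplying the two counts gives the bound. □

**Interaction.** We return to the unperturbed data. Each boundary in the list can be tested by one small question.

**Lemma 4.4.** *Let $\lambda^*$ be the breakpoint between $C_i$ and $C_{i+1}$. Some exchange from $C_i$ to $C_{i+1}$ has a gain that is a positive multiple of $\lambda-\lambda^*$.*

**Proof.** Both sets are optimal at $\lambda^*$, so every exchange has zero gain there. The gains sum to a function of positive slope, so one of them has positive slope. □

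In each round, we take a middle breakpoint of the remaining list and show the two bundles of this exchange. If the user picks $A$, then $\lambda\ge\lambda^*$, and we keep the right part of the list. Otherwise $\lambda\le\lambda^*$, and we keep the left part. We stop when one set remains. For Table 1, the only question is $\{p_2,p_3\}$ versus $\{p_1,p_4\}$.

**Summary and Analysis.** Theorem 4.3, Lemmas 3.2 and 4.4, and the lower bound of Section 3.1 give the following.

**Theorem 4.5.** *For $d=2$, the algorithm returns a diverse top-$k$ set for the user within*

$$\lceil\log_2N\rceil\le\log_2(nk)+O(T^2c\log(2c))$$

*rounds. On no input does a deterministic strategy with two-way questions have a smaller worst-case number of rounds. Each bundle has at most $\Delta/2$ tuples. If the groups are value classes of two sensitive attributes, one of which has $s$ values, each bundle has at most $s$ tuples.*

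For example, with one binary attribute and one arbitrary attribute, the user never compares more than two tuples against two tuples.

## 5 GENERAL CASE: MULTIPLE SCORING ATTRIBUTES

For $d>2$, the witnesses have no linear order along which a potential could grow. We instead determine the rankings and the profile together, from coarse to fine. Assume general position. Hidden constants depend only on $c$ and $d$ unless stated otherwise.

Rank each type by utility, breaking ties by a fixed order. For every $u\in\mathcal U$, fix an optimal set $S(u)$ that is a prefix of each type's ranking, and let $x(u)$ be its profile. Let $\delta(u,u')$ be the number of same-type pairs ranked differently at $u$ and $u'$.

Within a type, each tuple of $S(u)\setminus S(u')$ forms such a pair with each tuple of $S(u')\setminus S(u)$. The smaller of these two sets therefore has at most $\sqrt{\delta(u,u')}$ tuples, and

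$$|S(u)\triangle S(u')|\le\|x(u)-x(u')\|_1+2T\sqrt{\delta(u,u')}. \tag{2}$$

For a positive integer $r$, call $W\subseteq\mathcal U$ *$r$-stable* if $\delta(u,u')\le r^2$ for all $u,u'\in W$. An *$r$-box* is a half-open cube of the grid of side $r$ in $\mathbb R^T$.

There are three challenges: refining the boxes, keeping the regions convex, and refining the rankings without compounding the cost.

**Challenge 1.** A $Qr$-box contains $Q^T$ boxes of side $r$. We must remove $T$ from this exponent.

**Lemma 5.1.** *Let $Q,r$ be positive integers. Let $W$ be $r$-stable and of affine dimension at most $e\le d-1$. If the profiles $x(u)$ for $u\in W$ lie in one $Qr$-box, they meet $O(Q^{e+1})$ of the $r$-boxes.*

**Proof.** *Signatures.* For a real $T\times(e+1)$ matrix $P$ and a vector $v$, let $\Gamma(P,v)=\{g\in\Lambda:g^\top Pv>0\}$. The *signature* of $P$ is the family of these sets over all $v\in\mathbb R^{e+1}$. There are at most $K_0=2^{2^{|\Lambda|}}$ signatures.

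For each signature, fix one matrix $P$ that has it. For each member $\Gamma$ of the signature, fix $v_\Gamma$ with $g^\top Pv_\Gamma\ge1$ for all $g\in\Gamma$. These are finitely many choices, made independently of the data, so all their entries are $O(1)$.

Let $V\supseteq W$ be a linear subspace of dimension $e+1$. A *frame* consists of one tuple $q_t$ of each type $t$. It defines a linear map $v\mapsto(v\cdot q_t)_t$ on $V$, and hence a signature.

*Labels.* For $u\in W$, draw a frame by choosing each $q_t$ uniformly among the tuples of type $t$ whose rank at $u$ is within $r$ of $x(u)[t]$. Label $u$ with a signature that occurs with probability at least $1/K_0$. Let $P$ be the matrix fixed for that signature. We claim that, for every $u'\in W$,

$$\|x(u')-x(u)\|_1=O\bigl(\|P^\top(x(u')-x(u))\|_\infty+r\bigr). \tag{3}$$

Let $\rho$ count the same-type pairs $(p,q_t)$ that are ranked differently at $u$ and $u'$. A type with fewer than $r$ tuples contributes less than $r$. Any other type offers at least $r$ choices of $q_t$, so it contributes at most $2r^2/r$ in expectation. Thus $\mathbb E[\rho]\le2Tr$. Conditioning on the label shows that some possible frame has that signature and $\rho\le2TK_0r$.

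Take this frame and set $z_t=u'\cdot q_t$. Consider a tuple of type $t$ that is misplaced for $(S(u),u',z)$. Either it is counted by $\rho$, or its rank at $u$ lies between $x(u)[t]$ and the rank of $q_t$. So $O(r)$ tuples are misplaced.

Decompose the change from $S(u)$ to $S(u')$ into $m$ exchanges. All but $d-1$ of them have positive gain at $u'$. By Lemma 3.3, all but $O(r)$ of them have their pattern in $\Gamma=\{g\in\Lambda:z\cdot g>0\}$. This set is a member of the label of $u$. Therefore

$$(x(u')-x(u))^\top Pv_\Gamma\ge m-O(r).$$

Since $\|x(u')-x(u)\|_1\le\Delta m$, this proves (3).

*Counting.* For one label, the points $P^\top x(u)$ lie in a cube of side $O(Qr)$ in $\mathbb R^{e+1}$. Cut it into $O(Q^{e+1})$ cubes of side $r$. By (3), the profiles mapped into one small cube have diameter $O(r)$, so they meet $O(1)$ of the $r$-boxes. □

**Challenge 2.** The utility vectors whose profiles lie in a given box need not form a convex set. The next lemma lets us take their convex hull. It is an approximate form of the stopping condition in [1, Lemma 5.2].

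**Lemma 5.2.** *Let $W$ be $r$-stable, with all its profiles in one $r$-box $X$. Then $x(v)$ is within distance $O(r)$ of $X$ for every $v\in\operatorname{conv}W$.*

**Proof.** By Carathéodory's theorem, $v$ is a convex combination of some $u_1,\dots,u_d\in W$. By (2), $|S(u_i)\triangle S(u_1)|\le R$, where $R=3Tr$.

Decompose the change from $S(u_1)$ to $S(v)$. Discard the at most $dR$ exchanges that meet some $S(u_i)\triangle S(u_1)$. Also, for each group whose count is changed by at most $R$ exchanges of the decomposition, discard those exchanges. This discards at most $cR$ more.

Consider a remaining exchange. For each count that it changes, at least $R$ other exchanges move that count in the same direction. So applying it to $S(u_1)$ leaves room of at least $R$ before the quota in that direction. It can therefore be applied feasibly to every $S(u_i)$. Its gain is then nonpositive at every $u_i$, and hence at $v$. The gain is also nonnegative at $v$, so it is zero there.

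At most $d-1$ exchanges have zero gain. Thus the decomposition has $O(r)$ exchanges in all. □

**Challenge 3.** We charge the cost of refining the rankings to regions of lower dimension.

**Lemma 5.3.** *For every $\varepsilon>0$, we have $N=O(n^{2(d-1)+\varepsilon})$, where the constant may also depend on $\varepsilon$.*

**Proof.** Fix an integer $Q\ge2$. Let $J$ be the least integer with $Q^J>n$, and put $r_j=Q^{J-j}$.

Each same-type pair $p,p'$ defines a hyperplane $u\cdot(p-p')=0$. A *cell* of a family of these hyperplanes is a maximal subset of $\mathcal U$ with a fixed sign ($+$, $0$ or $-$) for each member. Cells are convex. We choose nested families $H_0\subseteq\dots\subseteq H_J$ such that

- $H_0$ is empty and $H_J$ contains all the hyperplanes;
- $|H_j|=O(Q^{2j}\log n)$;
- every cell of $H_j$ is $r_j$-stable.

To see that they exist, note that only $n^{O(d)}$ rankings occur. So only $n^{O(d)}$ sets of pairs arise as the disagreements between two rankings. A random sample of $O((n/r_j)^2\log n)$ pairs meets all such sets of size above $r_j^2$ with positive probability. Taking unions makes the families nested.

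For a convex set $U\subseteq\mathcal U$, count the distinct pairs

$$(\text{cell of }H_j\text{ containing }u,\ \ r_j\text{-box containing }x(u)),\qquad u\in U.$$

Let $M_j(e)$ be the maximum count over all $U$ of dimension at most $e$. Then $M_0(e)=M_j(0)=1$. A cell of $H_J$ and a profile determine $S(u)$, so $N\le M_J(d-1)$. We claim that, for $e\ge1$,

$$M_{j+1}(e)\le KQ^{e+1}\bigl(M_j(e)+K\,|H_{j+1}|\,M_{j+1}(e-1)\bigr), \tag{4}$$

where $K\ge1$ depends only on $c$ and $d$.

Fix $U$. For each pair $(\tau,X)$ counted at level $j$, form the *piece*

$$\operatorname{conv}\{u\in U\cap\tau:x(u)\in X\}$$

and tag it with $X$. Insert the hyperplanes of $H_{j+1}\setminus H_j$ one at a time, splitting the pieces by sign and keeping their tags. At every stage, a piece is convex and is determined by its current cell and its tag.

A hyperplane $h$ splits a piece into at most three parts. It does so only if it meets the piece and does not contain $U$, in which case $U\cap h$ has dimension at most $e-1$. Choose a point $v\in h$ in each piece that is split. The cell of $H_{j+1}$ containing $v$ determines the piece's current cell. By Lemma 5.2, the $r_{j+1}$-box containing $x(v)$ leaves $O(1)$ possibilities for its tag. So $h$ creates $O(M_{j+1}(e-1))$ new pieces.

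At the end, each piece is $r_{j+1}$-stable, and each $u\in U$ lies in a piece whose tag contains $x(u)$. In each piece, apply Lemma 5.1 to the vectors whose profiles lie in the tag. This proves (4).

Since $e+1\le2e$, induction on $e$ and then on $j$ gives

$$M_j(e)\le\kappa_e\,(2K)^jQ^{2ej}\log^en,$$

where $\kappa_e$ depends on $c$, $d$ and $Q$. Indeed, the first term of (4) is at most half the claimed bound at level $j+1$. So is the second term, once $\kappa_e$ is a sufficiently large multiple of $K^2Q^{e+1}\kappa_{e-1}$.

Finally, choose $Q\ge(2K)^{2/\varepsilon}$ and use $Q^J\le Qn$. □

**Summary and Analysis.** It remains to localize Lemma 5.3 to the tuples near the top. We use Clarkson–Shor sampling [6] and a vertex count like the one for Minkowski sums in [21].

**Theorem 5.4.** *For fixed $c$, $d$ and $\varepsilon>0$, we have $N=O\bigl((nk)^{d-1}k^\varepsilon\log^{2d}n\bigr)$.*

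**Proof.** We may assume $\varepsilon\le1$. Sample each tuple independently with probability $1/(2k)$. Consider three events, where $C$ is a large constant.

1. At least $N/4$ witnesses $u$ have no sampled tuple in $S(u)$.
2. The sample has at most $4n/k$ tuples.
3. For every $u\in\mathcal U$ and every type with at least $\lceil Ck\log n\rceil$ tuples, one of the top $\lceil Ck\log n\rceil$ tuples of that type is sampled.

Each witness set avoids the sample with probability at least $1/2$, so the first event has probability at least $1/3$. The second fails with probability at most $1/8$ by Markov's inequality. The third fails with probability at most $1/8$ by a union bound over the $n^{O(d)}$ rankings. Fix a sample for which all three hold.

Let $I_0$ be the set of types that have a sampled tuple. For $I\subseteq I_0$, define

$$Z_I=\{(u,z)\in\mathcal U\times\mathbb R^I:\ z_t\ge u\cdot p\ \text{ for every sampled }p\text{ of type }t\in I\}.$$

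The bounded faces of $Z_{I_0}$ project onto a subdivision of $\mathcal U$. On each part, one fixed sampled tuple of each type in $I_0$ is best among the sampled tuples of that type.

A vertex of $Z_{I_0}$ has at least one tight constraint per type. Each further tight constraint is a tie within a type or an equation $u[i]=0$. By (P2), any $d$ such conditions on $u$ are linearly independent, so there are exactly $d-1$ of them. Hence $Z_{I_0}$ is simple.

These further constraints involve at most $d-1$ types. So each vertex is determined by a vertex of some $Z_I$ with $|I|\le d-1$. That polyhedron has dimension at most $2(d-1)$ and $O(n/k)$ facets. By the upper bound theorem [15], it has $O((n/k)^{d-1})$ vertices.

Since $Z_{I_0}$ is simple, each of its vertices belongs to $O(1)$ chains of faces. Barycentric subdivision therefore covers $\mathcal U$ with $O((n/k)^{d-1})$ simplices, each with fixed best sampled tuples.

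For each simplex, list the tuples that beat the best sampled tuple of their type somewhere in the simplex. Add all tuples of types outside $I_0$. A tuple that wins somewhere in a simplex wins at one of its vertices, so the third event bounds the list size by $O(k\log n)$.

If a witness $u$ lies in the simplex and $S(u)$ avoids the sample, then $S(u)$ is contained in the list. It is thus the unique optimum at $u$ of the input restricted to that list. Lemma 5.3 gives

$$N/4\le O\bigl((n/k)^{d-1}\bigr)\cdot O\bigl((k\log n)^{2(d-1)+\varepsilon}\bigr),$$

which implies the theorem. □

**Corollary 5.5.** *Suppose that artificial tuples may be shown, as in [18], and that the user reports ties. Then $d^{O(1)}\log n+\gamma(c,d)$ comparisons find a diverse top-$k$ set, for some function $\gamma$.*

**Proof.** A point can be located among $H\ge2$ hyperplanes in $\mathbb R^d$ with $d^{O(1)}\log H$ linear sign tests [16]. Apply this to the at most $N^2$ hyperplanes on which two of the $N$ totals tie. The sign of $u\cdot w$ is obtained by comparing the tuples $\frac12\mathbf 1\pm\eta w$ for a small $\eta>0$. Theorem 5.4 bounds $\log N$ by $O(d\log n)$, with an absolute constant, plus a function of $c$ and $d$. □

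## 6 CONCLUSION

With overlapping groups, the ranking of the tuples no longer determines the diverse top-$k$ set. Nevertheless, for fixed $c$ and $d$, the number of such sets is bounded by a polynomial whose degree depends only on $d$. For two scoring attributes, binary search with small bundles is optimal, and overlap costs only an additive number of questions.

Three gaps remain. Our bounds on $N$ differ by a factor of roughly $k^{d-1}$. For $d=2$, the additive term lies between $\Omega(c)$ and $O(4^cc\log(2c))$, and the constants for larger $d$ are much worse. Finally, for $d\ge3$, our bound on the number of questions uses artificial tuples, and we prove no such bound for bundles of real ones.

## Appendix A PROOF

**Proof of Theorem 3.1.** A common translation and positive scaling of the tuples preserves all optimal sets. So we may ignore the restriction to $(0,1]^d$.

(a) Take a cycle of length $2s$ whose vertices alternate between the values of the two attributes. Use its edges as tuples, set $k=s$, and require each value exactly once. The only feasible sets are the two perfect matchings $S$ and $S'$.

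Choose numbers $w_p$ generically subject to $\sum_Sw_p=\sum_{S'}w_p$, so that no other pair of disjoint nonempty sets has equal sums. Give each tuple the scores $(w_p,w_p)$, and add $(\eta,-\eta)$ to one tuple. For small $\eta>0$, every question other than $S$ versus $S'$ has the same answer for all users. However, the optimal set depends on the sign of $u[1]-u[2]$.

(b) Let $q=\lfloor(n-k)/(d-1)\rfloor$, and let $\mathbf e_j$ denote the unit vectors. For $j<d$, group $j$ consists of the tuples $i\mathbf e_j-i^2\mathbf e_d$ for $1\le i\le q$, and must supply exactly one tuple. The remaining tuples are zero and form group $d$, which must supply exactly $k-d+1$. The total of each choice $(i_1,\dots,i_{d-1})$ is uniquely best for $u\propto(2i_1,\dots,2i_{d-1},1)$.

(c) We place the feasible totals on a parabola, a standard device for parametric lower bounds (compare [4]). Let $m=\lceil2\alpha\rceil+3$, $\ell=\lfloor c/(2m^2)\rfloor$ and $q=2^\ell$, with $c$ large enough that $\ell\ge1$.

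For each pair $i<j$ in $\{1,\dots,m\}$, create $q^2$ tuples, one for each assignment of digits $\xi_i,\xi_j\in\{0,\dots,q-1\}$. They form a group that must supply exactly one tuple. Thus $k=\binom m2$ and $n=kq^2$.

For each $i$, list the $m-1$ pairs containing $i$. For every two consecutive pairs in this list and every bit position, add one group. It contains the tuples of the first pair in which that bit of $\xi_i$ is $1$, and the tuples of the second pair in which it is $0$. Requiring exactly one tuple from this group forces the two bits to agree.

We have used $\binom m2+m(m-2)\ell\le c$ groups, and we repeat one of them to reach exactly $c$. The feasible sets correspond to the $q^m$ integers $Y=\sum_iY_i$, where $Y_i=\xi_iq^{i-1}$.

Give a tuple of the pair $i<j$ the scores

$$\Bigl(\frac{Y_i+Y_j}{m-1},\ \ -\frac{Y_i^2+Y_j^2}{m-1}-2Y_iY_j\Bigr).$$

The set corresponding to $Y$ has total $(Y,-Y^2)$, which is uniquely best for $u\propto(2Y,1)$. Hence $N=q^m$, and

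$$\gamma(c)\ge m\ell-\alpha(2\ell+2\log_2m)\ge3\ell-2\alpha\log_2m=\Omega(c).\qquad\square$$
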